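# Ordering and spacing a bus with 2-distance coupling: the pyramidal order is nearly optimal, and the optimum is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wires of a shielded bus are to be ordered and spaced within a given width so as to minimize the switching power. If only adjacent wires are coupled, the symmetric pyramidal order is optimal. The same order solves a Quadratic Assignment Problem (QAP) that has been proposed as an approximation for secondary coupling. We study the problem without this approximation. In our model, adjacent wires at distance $d$ have capacitance $1/d$, second neighbours have capacitance $\alpha/d$, and wire widths and farther couplings are neglected. For $\alpha\le 1/2$ the pyramidal order is within a factor $1+\alpha^2/4$ of the optimum, and the exponent 2 is best possible. Nevertheless, for every fixed rational $0<\alpha\le1$, finding an optimal order is NP-hard when the activity factors are given in binary, and every permutation occurs as a pattern in some optimal order.

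**Keywords:** Quadratic assignment problem; Traveling salesman problem; VLSI interconnects; Wire spacing; NP-hardness

## 1. Introduction

Ordering the wires of a VLSI bus is a standard application of the well-solvable cases of the Traveling Salesman Problem (TSP). The connection arises because the optimal spaces between the wires can be written in closed form and eliminated. This is no longer possible when non-adjacent wires are coupled. We ask what then becomes of the optimal order.

### 1.1. Ordering and spacing a bus with adjacent coupling

Let $n$ wires run between two shields, and let $r_i>0$ be the activity factor of the wire in position $i$. We call $r=(r_1,\dots,r_n)$ an *order* of the given activities, and put $r_i=0$ for all other $i$. For $0\le e\le n$, let $s_e>0$ be the space between positions $e$ and $e+1$, and let $\sum_e s_e=1$.

With adjacent coupling only, the power is proportional to $\sum_e (r_e+r_{e+1})/s_e$. It is minimized by the *square-root spacing*

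$$s_e=\frac{A_e}{F(r)},\qquad A_e=\sqrt{r_e+r_{e+1}},\qquad F(r)=\sum_{e=0}^nA_e, \tag{1.1}$$

and the minimum is $F(r)^2$. Minimizing $F$ is a TSP of Supnick's type [10]. It is solved by the *Symmetric Pyramidal Tour Permutation* (SPTP), which arranges the increasingly sorted activities as $\langle1,3,5,\dots,6,4,2\rangle$. Gritzmann, Ritter and Zuber [6] thus solved the joint ordering and spacing problem in $O(n\log n)$ time. Related results for delay and for more general costs appear in [7,11].

### 1.2. Accounting for 2-distance coupling

Emanuel, Wimer and Wolansky [4] asked whether secondary capacitances change the optimal order. They noted that the minimum power is then not a sum of terms like (1.1). They approximated it by a weighted sum of $k$-distance TSP costs and concluded that SPTP remains optimal, leaving the re-optimization of the spaces aside. Such sums are QAPs with a Toeplitz distance matrix. Easy and hard cases of that problem are studied in [2], and the case of equal weights in [3]. In those problems the distances are part of the input, whereas in a bus they respond to the order.

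We keep the spaces as variables. Given $\alpha\ge0$, the capacitance of wire $i$ is

$$C_i(s)=\frac1{s_{i-1}}+\frac1{s_i}+\frac{\alpha}{s_{i-2}+s_{i-1}}+\frac{\alpha}{s_i+s_{i+1}},\qquad s_{-1}=s_{n+1}=0 .$$

The convention at the ends corresponds to closing the bus into a cycle by two abutting wires of activity zero, as in [4]. Each shield thus serves as both the first and the second neighbour of the wire next to it. The power is

$$E(r,s)=\sum_{i=1}^n r_iC_i(s)=\sum_{e=0}^n\frac{r_e+r_{e+1}}{s_e}+\alpha\sum_{i=0}^{n+1}\frac{r_{i-1}+r_{i+1}}{s_{i-1}+s_i}. \tag{1.2}$$

Let $E(r)$ be its minimum subject to $\sum_e s_e=1$. An order is *optimal* if it minimizes $E(r)$. We are not aware of an earlier result on the optimal orders for $\alpha>0$.

Section 2 shows that for $\alpha\le1/2$ SPTP is optimal as long as the spacing (1.1) is retained. With free spacing it loses at most a factor $1+\alpha^2/4$, and for small $\alpha$ a loss of order $\alpha^2$ already occurs with seven wires.

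Section 3 shows that for every fixed rational $0<\alpha\le1$, however small, finding an optimal order is NP-hard. Moreover, no family of $2^{o(n\log n)}$ permutations contains an optimal order for all instances. The reduction uses exponentially small differences between activities, so it does not establish strong NP-hardness.

## 2. The pyramidal order is optimal up to second order

Define

$$f(x,y,z)=\frac{x+z}{\sqrt{x+y}+\sqrt{y+z}},\qquad \varphi(x,y,z)=\frac{x+z}{(\sqrt{x+y}+\sqrt{y+z})^2}\in[0,1].$$

Setting $f(0,0,0)=0$ makes $f$ continuous. Let $G(r)=\sum_{i=0}^{n+1}f(r_{i-1},r_i,r_{i+1})$. The power under the spacing (1.1) is

$$U(r)=F(r)\,\bigl(F(r)+\alpha G(r)\bigr).$$

The terms of $G$ depend on three consecutive wires, so Supnick's theorem does not apply. We use two-point symmetrization instead, a classical tool for rearrangement inequalities (see [1], and [9] for cycles).

**Lemma 1.** *For $0\le\alpha\le1/2$, SPTP minimizes $2F+\alpha G$.*

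**Proof.** For $n\le2$ there is nothing to prove. Otherwise consider, on a cycle of $n+2\ge5$ positions, the function

$$\Phi(r)=\sum_i\Bigl(2\sqrt{r_i+r_{i+1}}+\alpha f(r_{i-1},r_i,r_{i+1})\Bigr).$$

It equals $2F+\alpha G$ when the two extra entries are adjacent zeros. We show that the cyclic SPTP minimizes $\Phi$ for any nonnegative entries. This suffices, since the two smallest entries are adjacent in it. By continuity we may assume that all entries are positive.

Put $A=\sqrt{x+y}$, $B=\sqrt{y+z}$ and $t=B/(A+B)$. Differentiation gives

$$-f_{xz}=\frac{y+AB}{AB(A+B)^3}\ge\frac{t^3}{B^3},\qquad f_{yz}-f_{xz}=\frac{\varphi\,(1+2t)}{4B^3}\le\frac3{4B^3}.$$

Since $x+z\le A^2+B^2$, we have $\varphi\le1-2t+2t^2$. Hence

$$f_{yz}\le\frac{(1-2t+2t^2)(1+2t)-4t^3}{4B^3}=\frac{1-2t^2}{4B^3}\le\frac1{4B^3}.$$

For $i\ne j$ let $\mu_{ij}=-\partial^2\Phi/\partial r_i\partial r_j$. This vanishes at cyclic distance three or more, and is nonnegative at distance two. With $B=\sqrt{r_i+r_{i+1}}$,

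$$\begin{aligned}\mu_{i,i+1}-\mu_{i-1,i+1}&=\frac1{2B^3}-\alpha(f_{yz}-f_{xz})(r_{i-1},r_i,r_{i+1})-\alpha f_{yz}(r_{i+2},r_{i+1},r_i)\\&\ge\frac{1/2-\alpha}{B^3}\ge0 .\end{aligned} \tag{2.1}$$

The mirror image of (2.1) holds as well. In particular all $\mu_{ij}$ are nonnegative.

Let $i\mapsto\bar i$ be a reflection of the cycle, and let $H$ be the set of positions strictly on one side of its axis. For distinct $i,j\in H$ we claim that

$$\mu_{i\bar j}+\mu_{\bar ij}\le\mu_{ij}+\mu_{\bar i\bar j}. \tag{2.2}$$

The left side vanishes unless, after possibly exchanging $i$ and $j$, the positions $\bar j,j,i$ are consecutive. In that case (2.1) and its mirror image give $\mu_{i\bar j}\le\mu_{ij}$ and $\mu_{\bar ij}\le\mu_{\bar i\bar j}$.

Write $r_i=w_i+\xi_i$ and $r_{\bar i}=w_i-\xi_i$ for $i\in H$, and regard $\Phi$ as a function $g(\xi)$. It is even, and it is submodular by (2.2). With absolute values taken coordinatewise,

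$$2g(|\xi|)=g(|\xi|)+g(-|\xi|)\le g(\xi)+g(-\xi)=2g(\xi).$$

Thus moving the larger entry of every mirror pair into $H$ does not increase $\Phi$.

List the positions as $0,1,-1,2,-2,\dots$. The reflections $i\mapsto1-i$ and $i\mapsto-i$ pair consecutive members of this list, and every two consecutive members are paired by one of them. For each reflection, the earlier members of its pairs lie on one side of the axis. Each of the two resulting operations either changes nothing or removes inversions. Repeating them therefore sorts the entries decreasingly along the list, which gives the cyclic SPTP. $\square$

**Lemma 2.** *For every order $r$ and every $\alpha\ge0$, $\;E(r)\le U(r)\le(1+\alpha^2/4)E(r)$.*

**Proof.** The first inequality is clear. For the second, put

$$\psi_e=\varphi(r_{e-1},r_e,r_{e+1})+\varphi(r_e,r_{e+1},r_{e+2})\in[0,2].$$

For a feasible $s$ let $\Delta_e=s_e-A_e/F$ and $Y=\sum_e|\Delta_e|$. Note that $\sum_e\Delta_e=0$.

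The first sum in (1.2) equals $F^2(1+\sum_e\Delta_e^2/s_e)$, which is at least $F^2(1+Y^2)$ by the Cauchy–Schwarz inequality. The second sum is convex in $s$, so it is bounded below by its tangent at (1.1):

$$FG-F^2\sum_e\psi_e\Delta_e=FG-F^2\sum_e(\psi_e-1)\Delta_e\ge FG-F^2Y .$$

Hence $E(r,s)\ge U+F^2(Y^2-\alpha Y)\ge U-\alpha^2F^2/4$. Since $F^2\le E(r)$, the lemma follows. $\square$

**Theorem 1.** *Let $0\le\alpha\le1/2$, and let $r^{\rm P}$ be the SPTP order of the given activities.*

1. *Every order $r$ satisfies $U(r^{\rm P})\le U(r)$.*
2. *Every order $r$ satisfies $E(r^{\rm P})\le U(r^{\rm P})\le(1+\alpha^2/4)E(r)$.*
3. *There is a constant $c>0$ such that, for the activities $1,1,1,8,8,8,17$ and all sufficiently small $\alpha$, some order $r$ satisfies $E(r^{\rm P})\ge(1+c\alpha^2)E(r)$.*

**Proof.** Let $t\ge1$ be defined by $t^2=1+\alpha G(r)/F(r)$. For every order, the arithmetic–geometric mean inequality gives

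$$2\sqrt U\le tF+\frac{F+\alpha G}{t}=\frac{(t^2-1)F+(2F+\alpha G)}{t},$$

with equality at $r$. By Lemma 1, both $F$ and $2F+\alpha G$ are minimized at $r^{\rm P}$. This proves 1, and 2 follows from Lemma 2.

By homogeneity, $2\sqrt{E(r)}$ is the minimum of $E(r,s)+\sum_es_e$ over all $s>0$. At $\alpha=0$ the minimizer is $s_e=A_e$ and the Hessian is $\operatorname{diag}(2/A_e)$. At that point the second sum in (1.2) has value $G$ and gradient $-\psi$. Therefore

$$2\sqrt{E(r)}=2F+\alpha G-\frac{\alpha^2}4\sum_eA_e\psi_e^2+O(\alpha^3).$$

Compare $r^{\rm P}=(1,1,8,17,8,8,1)$ with $r=(1,1,8,8,17,8,1)$, both padded with zeros. Up to reversal they have the same consecutive pairs and triples, and hence the same $F$ and $G$. Their consecutive quadruples differ only in that $r^{\rm P}$ has $(1,1,8,17)$ and $(0,1,8,8)$, whereas $r$ has $(1,1,8,8)$ and $(0,1,8,17)$. All four have $A_e=3$. Consequently

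$$2\sqrt{E(r^{\rm P})}-2\sqrt{E(r)}=\frac32\,\alpha^2\left(\frac12-\frac9{(3+\sqrt2)^2}\right)\left(\frac9{32}-\frac9{49}\right)+O(\alpha^3).$$

Both brackets are positive, which proves 3. $\square$

In [4] the 1-distance and 2-distance shares of the coupling are quoted as 90% and 6%. At equal spacing this corresponds to $\alpha=2/15$, for which the loss in Theorem 1 is below 0.5%.

## 3. Finding an optimal order is NP-hard

Throughout this section $\alpha\in(0,1]$ is a fixed rational number, and implied constants depend only on $\alpha$. We construct a bus in which all wires are held in place, except for those in certain *slots*. The capacitances of the slots can be prescribed, and ordering the remaining wires among them encodes a matching problem.

Put $P=2+\alpha$ and

$$V(r)=\min_{s>0}\Bigl(E(r,s)+P\sum_es_e\Bigr)=2\sqrt{P\,E(r)} .$$

The optimal orders are those that minimize $V$. The minimizer $s(r)$ is unique and is characterized by

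$$\frac{r_e+r_{e+1}}{s_e^2}+\frac{\alpha(r_{e-1}+r_{e+1})}{(s_{e-1}+s_e)^2}+\frac{\alpha(r_e+r_{e+2})}{(s_e+s_{e+1})^2}=P,\qquad0\le e\le n. \tag{3.1}$$

This extends the equilibrium condition of [8]. We also have $\partial V/\partial r_i=C_i(s(r))$.

For $r\in[1/2,2]^n$, (3.1) gives $1/3\le s_e\le2$, so the Hessian of $E(r,s)$ in $s$ is at least $I/8$. Each equation in (3.1) involves boundedly many variables, and each variable occurs in boundedly many equations. By implicit differentiation, the first two derivatives of $s(r)$ and the second and third derivatives of $V$ are therefore bounded in Euclidean operator norm, uniformly in $n$.

The next lemma compares distant orders by means of the *weighted capacitances*

$$\kappa_i(r)=\sqrt{r_i}\;C_i(s(r)).$$

**Lemma 3.** *For all positive vectors $r$ and $r'$,*

$$0\le V(r')-2\sum_i\kappa_i(r)\sqrt{r_i'}\le\sum_iC_i(s(r))\bigl(\sqrt{r_i'}-\sqrt{r_i}\bigr)^2 .$$

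**Proof.** Let $s=s(r)$. Each term of $C_i$ has the form $c/d(s)$ with $d$ linear. For any $s'>0$,

$$\frac{c\,r_i'}{d(s')}+\frac{c\,r_i\,d(s')}{d(s)^2}\ge\frac{2c\sqrt{r_ir_i'}}{d(s)} .$$

Sum this over all terms and all $i$. By (3.1), the second summands add up to $P\sum_es_e'$, which gives the lower bound. For $s'=s$ the same identity reads $P\sum_es_e=\sum_ir_iC_i(s)$. Hence $V(r')\le\sum_i(r_i+r_i')C_i(s)$, which is the upper bound. $\square$

We next choose the two end wires so that the rest of the bus is equally spaced.

**Lemma 4.** *There are algebraic numbers $\rho\in(0.8,1)$ and $\zeta,\sigma\in(0,1)$, depending only on $\alpha$, with the following property. For $n\ge7$, the vector $r^0=(\rho,1,\dots,1,\rho)$ has $s(r^0)=(\zeta,\sigma,1,\dots,1,\sigma,\zeta)$, and at $r^0$*

$$\kappa_1>\kappa_2>\kappa_3>P=\kappa_4=\dots=\kappa_{n-3}.$$

**Proof.** Equations (3.1) hold for $3\le e\le n-3$. For $e=2,0,1$ respectively they amount to

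$$\rho+1=\frac{(1+\sigma)^2}2,\qquad \frac{(1+\alpha)\rho}{\zeta^2}+\frac\alpha{(\zeta+\sigma)^2}=P,\qquad\frac{(1+1/\sigma)^2}2=2+\alpha\Bigl(\frac12-\frac1{(\zeta+\sigma)^2}\Bigr).$$

For $\sigma\in[0.9,1]$, the first two equations determine $\rho\in[0.805,1]$ and $\zeta>0$ continuously. The second gives $\zeta^2>\rho/2$, so $\zeta+\sigma>1.53>\sqrt2$. Using it again, we get

$$(1+\alpha)\rho/\zeta^2>2+\alpha/2, \tag{3.2}$$

and hence $\zeta<0.9$.

At $\sigma=1$ the left side of the third equation is smaller than the right side. At $\sigma=0.9$ the left side exceeds $2.22$ and the right side is below $2.2$. So there is a solution with $0.9<\sigma<1$. The conditions are semialgebraic over $\mathbb Q$, so it can be chosen algebraic.

We have

$$\kappa_3=2+\frac\alpha{1+\sigma}+\frac\alpha2>P,\qquad \kappa_3<\kappa_2=1+\frac1\sigma+\frac{\alpha}{\zeta+\sigma}+\frac\alpha2<2.12+1.16\alpha .$$

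By (3.2), $\sqrt\rho\,(1+\alpha)/\zeta>\sqrt2\,(1+\alpha/2)$. Since $\sqrt\rho>0.89$,

$$\kappa_1=\sqrt\rho\,\Bigl(\frac{1+\alpha}\zeta+\frac1\sigma+\frac\alpha{1+\sigma}\Bigr)>2.3+1.14\alpha>\kappa_2 .\qquad\square$$

To linearize at $r^0$ we use the constants

$$q=4/\alpha\ge4,\qquad\tau=2q+2,\qquad a=q^2+2q-2,\qquad b=2q(q+2)^2 .$$

Let $\lambda\in(0,1)$ satisfy $\lambda+1/\lambda=\tau$, and let $\gamma=1/(\tau-2\lambda)$.

**Lemma 5.** *Let $n\ge7$.*

1. *Let $p_1,\dots,p_n$ be real, and put $u_i=p_{i-1}+\tau p_i+p_{i+1}$ for $2\le i\le n-1$. There is a linear form with algebraic coefficients, depending only on $\alpha$, with the following property. If $u_1$ and $u_n$ are its values at $(p_1,\dots,p_5)$ and $(p_n,\dots,p_{n-4})$, then for $4\le i\le n-3$*

$$2q\,\frac{d}{d\eta}\kappa_i(r^0-\eta u)\Big|_{\eta=0}=Z_i:=u_{i-2}+u_{i+2}+au_i-bp_i .$$

2. *If $i$ and $j$ are at least $D\ge5$ positions away from both shields, then*

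$$2q\,\frac{\partial^2V}{\partial r_i\partial r_j}(r^0)=b\gamma(-\lambda)^{|i-j|}-(q^2+4q+2)\mathbf 1_{i=j}-\mathbf 1_{|i-j|=2}+O(\lambda^D).$$

**Proof.** Write $s(r^0-\eta u)=s(r^0)-\eta y+O(\eta^2)$. The vector $y$ is the unique solution of the linearization of (3.1). For $3\le e\le n-3$ that linearization reads

$$2(y_{e-1}+\tau y_e+y_{e+1})=u_{e-1}+(q+1)(u_e+u_{e+1})+u_{e+2}.$$

These equations are satisfied by

$$2y_e=p_{e-1}+(q+1)(p_e+p_{e+1})+p_{e+2},\qquad2\le e\le n-2. \tag{3.3}$$

The equations for $e=0,1,2$ then form a $3\times3$ system in $u_1,y_0,y_1$. We claim that it is nonsingular.

Let $(d\rho,d\zeta,d\sigma)$ solve the homogeneous system, and assume without loss of generality that $d\sigma\ge0$. The equation for $e=2$ says that $(\rho+1)/(\sigma+1)^2$ is stationary. Hence $d\rho=(1+\sigma)d\sigma\ge0$, and $(\rho+1)/\sigma^2$ has nonpositive differential. The equation for $e=1$ now gives $d\zeta+d\sigma\le0$. So in the equation for $e=0$, both $\rho/\zeta^2$ and $(\zeta+\sigma)^{-2}$ have nonnegative differentials, and both must vanish. This forces $d\rho=d\zeta=d\sigma=0$.

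The system therefore determines $u_1$, and the other end is symmetric. For $4\le i\le n-3$,

$$q\,\frac{dC_i}{d\eta}=y_{i-2}+(q+1)(y_{i-1}+y_i)+y_{i+1}.$$

Let $w$ be the operator $(wp)_i=p_{i-1}+p_{i+1}$. Substituting (3.3) gives $2q\,dC/d\eta=(w+2)(w+q)^2p$. The identity

$$(w+2)(w+q)^2=(w^2+q^2+4q)(w+\tau)-b$$

turns this into

$$2q\,\frac{dC_i}{d\eta}=u_{i-2}+u_{i+2}+(q^2+4q+2)u_i-bp_i. \tag{3.4}$$

Since $d\kappa_i/d\eta=dC_i/d\eta-Pu_i/2$ and $qP=2q+4$, statement 1 follows.

For 2, let $u$ be the $j$th unit vector and let $p_i=\gamma(-\lambda)^{|i-j|}$ for $i\in\mathbb Z$, so that $(w+\tau)p=u$. Define $y_0,\dots,y_n$ by the formula in (3.3). The linearized equations hold exactly for $3\le e\le n-3$, and up to $O(\lambda^D)$ for the other six values of $e$. Their matrix has bounded inverse, so the true $y$ differs from this one by $O(\lambda^D)$. Now apply (3.4) and $\partial V/\partial r_i=C_i$. $\square$

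From now on $n=10m+7$, and the positions are renumbered $-(5m+3),\dots,5m+3$. Thus $Z_j$ is defined for $|j|\le5m$. The *slots* are the $2m$ positions $\pm(5k+3)$ with $0\le k<m$.

Given a large integer $R$ and rationals $z_0,\dots,z_{m-1}$, we define sequences $u$ and $p$ that are even in $j$. Start from $p_0=1/R$, $p_1=0$ and $u_0=\tau/R$. Then proceed outwards by $p_{j+1}=u_j-\tau p_j-p_{j-1}$ and

$$\begin{gathered}u_{5k+1}=R^k,\qquad u_{5k+2}=(\tau+1)R^k,\qquad u_{5k+3}=0,\\ u_{5k+4}=(b-2)R^k,\qquad u_{5k+5}=bp_{5k+3}-R^k+z_k ,\end{gathered} \tag{3.5}$$

stopping at $u_{5m+2}$ and $p_{5m+3}$. The two end values $u_{\pm(5m+3)}$ are supplied by Lemma 5, and they are equal.

**Lemma 6.** *There is an integer $R$, depending only on $\alpha$, such that the following hold whenever all $|z_k|\le1/R$.*

1. *At the slots $\pm(5k+3)$ we have $u=0$ and $Z=z_k$.*
2. *We have $u_0\ge1/R$ and $Z_0\ge2$. Along the non-slot positions $j\ge0$, the values $u_j$ (for $j\le5m+2$) and $Z_j$ (for $j\le5m$) increase in steps of at least $1/R$.*
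3. *The Euclidean norm $|u|$ is $2^{O(m)}$.*

**Proof.** Statement 1 is immediate from (3.5). In the estimates below, the implied constants do not depend on $R$.

Suppose that $|p_{5k}|,|p_{5k+1}|\le R^k$. Then $u_{5k+1},\dots,u_{5k+5}$ and $p_{5k+2},\dots,p_{5k+6}$ are $O(R^k)$. For large $R$ the supposition therefore passes from $k$ to $k+1$, and in fact $p_{5k},p_{5k+1}=O(R^{k-1})$ for all $k$.

It follows that $p_{5k+2}$ and $p_{5k+3}$ both equal $R^k(1+O(1/R))$. Up to a factor $1+O(1/R)$, we obtain these values.

| $j$ | $5k+1$ | $5k+2$ | $5k+4$ | $5k+5$ |
|---|---|---|---|---|
| $u_j/R^k$ | $1$ | $\tau+1$ | $b-2$ | $b-1$ |
| $Z_j/R^k$ | $a$ | $a(\tau+1)-2$ | $R$ | $(\tau+1)R$ |

The one exception is $Z_1=a+1$, because $u_{-1}=1$. Also $Z_0=2\tau+2+O(1/R)$. For $q\ge4$ we have

$$\tau+1<b-2,\qquad \tau+1<a,\qquad 2\tau+2<a+1<a(\tau+1)-2 .$$

So 2 holds once $R$ is large enough. With $R$ fixed, 3 is clear. $\square$

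Call $h=(h_j)$, indexed by the slots, *symmetric* if $h_{-j}=h_j$. For a vector $v$ supported on the slots, define

$$Q(v)=-\sum_jh_jv_j+q\,v^{\mathsf T}\,\nabla^2V(r^0)\,v .$$

**Lemma 7.** *Let a symmetric rational $h$, a list of $2m$ nonnegative integers and a rational $0<\varepsilon<1$ be given. In polynomial time one can construct a rational vector $r^*$ and a rational $\omega>0$ with the following properties.*

1. *The vector $r^*$ equals $1$ on the slots and is less than $1$ elsewhere.*
2. *As $v$ ranges over the assignments of the list to the slots, the vectors $r^*-\omega v$ are orders of a single instance, with activities in $[0.8,1]$.*
3. *Every optimal order of this instance is of the form $r^*-\omega v$, and its $v$ minimizes $Q$ to within $\varepsilon$.*

**Proof.** Let $N$ be an integer exceeding the sum of the list and all $|h_j|$. Let $\delta$ be a small constant multiple of $1/N$, and apply Lemma 6 with $z_k=\delta h_{5k+3}$. Let $\eta>0$ be a rational such that $\eta|u|^2N/\delta$ is at most a small constant multiple of $\varepsilon$. Both numbers can be taken of polynomial bit length.

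Put $\omega=\eta\delta$ and $r^*=r^0-\eta u$, rounding the two end entries to a common rational within $\eta^2$. Properties 1 and 2 hold. Lemma 5 gives

$$\kappa_j(r^*)=P+\frac{\eta Z_j}{2q}+O(\eta^2|u|^2),\qquad|j|\le5m. \tag{3.6}$$

The other six weighted capacitances are within $O(\eta|u|)$ of their values in Lemma 4.

Divide the positions into *levels*. The first level consists of all the slots. It is followed by the sets $\{\pm j\}$ of non-slot positions, in increasing order of $j\ge0$. Call an order *regular* if it has the form $r^*-\omega v$, and give each activity the level of its position in a regular order. By Lemmas 4 and 6 and (3.6), there is a constant $c>0$ such that passing to a later level lowers the activity by at least $c\eta$ and raises $\kappa_j(r^*)$ by at least $c\eta$.

Let $S(r')=2\sum_j\kappa_j(r^*)\sqrt{r'_j}$. An irregular order $r'$ has two positions whose levels are ordered oppositely to the levels of their activities. Exchanging these two activities lowers $S$ by at least $c^2\eta^2$. Hence $S$ is minimized at a regular order $r''$. By Lemma 3, every irregular $r'$ satisfies

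$$V(r')\ge S(r')\ge S(r'')+c^2\eta^2\ge V(r'')+c^2\eta^2-O(\eta^2\delta^2N^2)>V(r''),$$

provided that the constant $\delta N$ was chosen small enough. So all optimal orders are regular.

At a slot we have $r_j^*=1$, and (3.6) gives

$$\frac{\partial V}{\partial r_j}(r^*)=P+\frac{\omega h_j}{2q}+O(\eta^2|u|^2).$$

Moreover $\nabla^2V(r^*)=\nabla^2V(r^0)+O(\eta|u|)$. Taylor's formula yields

$$V(r^*-\omega v)=V(r^*)-\omega P\sum_jv_j+\frac{\omega^2}{2q}\Bigl(Q(v)+O\bigl(\eta|u|^2N/\delta\bigr)\Bigr).$$

The first two terms do not depend on the assignment. The error in the bracket is less than $\varepsilon/2$ by the choice of $\eta$. This proves 3. $\square$

**Theorem 2.** *Fix a rational $0<\alpha\le1$. Finding an optimal order for rational activities given in binary is NP-hard, even if all activities lie in $[0.8,1]$.*

**Proof.** We reduce from Numerical Matching with Target Sums, which is NP-complete [5, problem SP17]. Its input consists of positive integers $x_k,x'_k,t_k$ for $1\le k\le M$. The question is whether the $x$'s can be matched with the $x'$'s so that the $M$ sums are $t_1,\dots,t_M$.

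Let $L$ be an integer exceeding all these numbers, and put $d_k=3L+t_k$. Form the list of $4M$ positive integers

$$4L+x_k,\qquad L-x'_k,\qquad10kL,\qquad10kL+d_k\qquad(1\le k\le M).$$

We ask whether this list can be split into $2M$ pairs whose differences are $d_1,d_1,\dots,d_M,d_M$.

All these differences lie between $3L$ and $4L$. So $10kL$ must be paired with $10kL+d_k$, which uses one copy of each $d_k$. Every other pair must consist of some $4L+x_i$ and some $L-x'_j$, with difference $3L+x_i+x'_j$. Thus the splitting exists exactly when the matching does.

Let $N_0$ be the sum of the list, and take $m=(M+1)D+2M$ with $D\ge5$ chosen below. On each half of the bus, select $M$ pairs of consecutive slots, leaving $D$ *spacer* slots before, between and after them. Extend the list by zeros to length $2m$.

Let $\theta=b\gamma\lambda^5$, and let $\tilde\theta$ be a rational approximation of it. On the $k$th selected pair of either half, set $h=\tilde\theta d_k$ at the inner slot and $h=-\tilde\theta d_k$ at the outer slot. On the spacers set $h=-K$.

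Apart from the spacer terms, $Q=O(N_0^2)$. We take $K$ to be a sufficiently large constant multiple of $N_0^2$. Then every assignment that minimizes $Q$ to within $1$ puts zeros on all the spacers.

Consider such an assignment. Denote by $v,v'$ the inner and outer entries of a selected pair, and by $d$ its target difference. The two slots are five positions apart. Different pairs are at least $D$ positions from one another and from the shields. The sum of the squares of all entries does not depend on the assignment. Hence Lemma 5 gives

$$\begin{aligned}Q&=\text{const}-\theta\sum_{\text{pairs}}\bigl(vv'+d(v-v')\bigr)+\text{err}\\&=\text{const}'+\frac\theta2\sum_{\text{pairs}}(v-v'-d)^2+\text{err},\end{aligned}$$

where $\text{err}=O\bigl((\lambda^D+|\tilde\theta-\theta|)N_0^2\bigr)$.

We can make $|\text{err}|<\theta/10$ by taking $D=O(\log N_0)$ and $\tilde\theta$ with $O(\log N_0)$ bits. Apply Lemma 7 with a fixed $\varepsilon<\min(1,\theta/10)$. The last sum of squares is an integer, and $\varepsilon+2\theta/10<\theta/2$. Therefore every optimal order minimizes this sum. The sum is zero exactly when the splitting exists, and it can be read off from the order. $\square$

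The same construction rules out any short list of candidate orders, independently of complexity assumptions. For comparison, there are only $2^{O(n)}$ pyramidal orders.

**Corollary 1.** *Fix a rational $0<\alpha\le1$, and let $n=10m+7$. For every permutation $\pi$ of $\{1,\dots,m\}$ there is an instance whose optimal order is unique, has $2m$ peaks at the slots, and has the pattern $\pi$ on the slots of one half of the bus. Consequently, a family of permutations of the sorted activities that contains an optimal order for every $n$-wire instance has at least $m!$ members.*

**Proof.** Apply Lemma 7 with $\varepsilon=1/2$ to the list $1,1,2,2,\dots,m,m$. Take

$$h_{\pm(5k+3)}=K\bigl(m+1-\pi(k+1)\bigr),$$

where $K$ is a large constant multiple of $m^3$. The linear part of $Q$ is uniquely minimized by $v=h/K$, and every other assignment loses at least $K$ in it. The quadratic part is $O(m^3)$.

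So the unique optimal order is $r^*-\omega h/K$. Its slot activities have the pattern $\pi$ and exceed all other activities. In all $m!$ instances the slots receive the $2m$ largest activities, in $m$ tied pairs. A permutation of the sorted activities is therefore optimal for at most one of these instances. $\square$

## 4. Conclusions and further research

In the model (1.2), the pyramidal order recommended in [4] is optimal for the square-root spacing when $\alpha\le1/2$, and it is within a factor $1+\alpha^2/4$ of the joint optimum. The joint problem itself is not well-solvable. It is solved by sorting at $\alpha=0$, and it is NP-hard at every fixed rational $\alpha\in(0,1]$. The reason is visible in Lemma 5: re-optimizing the spaces creates an interaction of unbounded range and alternating sign, although the capacitances themselves have range two.

We do not know whether the problem is strongly NP-hard, or whether it admits a fully polynomial approximation scheme. Our proofs also do not cover couplings at distance three or more, positive wire widths, or capacitance laws other than inverse distance. It would be of particular interest to know whether some decreasing coupling of unbounded range restores the exact optimality of SPTP.
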